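# Any Available Slice Is Enough: Vanishing Blocking at Constant Measurement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap way to admit a flow into a sliced network is to measure slices in random order and take the first one with enough room. This rule makes no attempt to pack flows of different rates efficiently. We prove that in large networks it nevertheless loses no capacity. For arbitrary finite sets of flow rates and slice capacities, and every load in the interior of the capacity region, its stationary blocking probability decays exponentially in the number of slices. A decision at confidence $1-\delta$ costs $O(\log(1/\delta))$ measurements, however many slices there are. This proves Stolyar's conjecture on the GRAND-F algorithm for all single-resource systems, and more generally for nested packing constraints.

## I. Introduction

A controller that cannot see the loads of its slices must measure them before admitting a flow. Lindståhl, Proutiere and Jonsson [1] studied this cost under three admission criteria: find any available slice, the most loaded available slice, or the least loaded one. The first is by far the cheapest. In their simulations with three slices and heterogeneous flows it also blocked the most, and the least-loaded criterion looked like the best compromise. They left this trade-off to numerical study, because the flow-level dynamics are neither monotone nor reversible.

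We ask whether a large network has to pay in measurements to obtain low blocking, and we show that it does not. Choosing an available slice uniformly at random gives exponentially small blocking at every load inside the capacity region. Outside that region, even a controller that sees all loads and migrates flows loses a positive fraction of the traffic. The least-loaded criterion, in contrast, can block a fixed fraction of flows at 75% load.

The uniform rule is the GRAND-F algorithm of Stolyar [2]. He proved that its fluid limit has a locally stable equilibrium without blocking, and conjectured that the steady state converges to it. The difficulty lies in badly packed states, where some flows are blocked and repacking requires several departures from one slice in quick succession. Such events are invisible on the fluid scale. We use a piecewise linear Lyapunov function whose slopes record the orders of magnitude of the occupancy counts, and control it over polynomially long times by induction on these orders of magnitude.

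## II. Related work

**Packing with departures.** Stolyar and Zhong [3], [4] proved asymptotic optimality of greedy random placement with an unlimited supply of servers, where nothing is blocked. The finite system and the conjecture are in [2, Section 2.3]. The equilibrium $x^\star$ below, its local stability and the entropy function of Appendix A all come from that work. Loss systems in which each arrival samples a fixed number of servers are studied in [5] and, for identical jobs and sequential probing, in [6]. To our knowledge, the conjecture has remained open even for identical servers with a single resource.

**Reaction networks.** Piecewise linear barriers were developed to prove persistence of mass-action differential equations [7], [8]. We take from this literature, and in particular from [9], the idea of affine pieces whose slopes approximate the logarithms of the concentrations. Those theorems do not apply here. Our chain has counts of order one, and counts that fluctuate randomly by polynomial factors. Controlling these fluctuations is the main part of our proof.

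## III. Models: Dynamics, Admission Rule, and Capacity

### A. Flow-level dynamics

There are $K$ slices in finitely many pools, with $\omega_sK$ slices in pool $s$. Flows of class $j\in\{1,\dots,n\}$ arrive as a Poisson process of rate $\lambda_jK>0$ and have independent exponential durations of rate $\nu_j$. Let $\rho_j=\lambda_j/\nu_j$.

The *configuration* of a slice is its pool together with the vector $k$ of its flow counts. The feasible configurations of pool $s$ form a finite set $\mathcal K_s$, and $\mathcal K$ is the disjoint union of these sets. With packet rates $r_1\le\dots\le r_n$ and capacity $B_s$, we have $\mathcal K_s=\{k:\sum_jr_jk_j\le B_s\}$. We only use that the constraints are **nested**:

- removing a flow preserves feasibility;
- if $k+e_j\in\mathcal K$ and $i<j$, then $k+e_i\in\mathcal K$.

The *rank* $\ell(k)$ is the largest class that fits into $k$, or $0$ if none does. Let $X_k$ be the number of slices in configuration $k$, and put
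$$Y_j=\sum_kk_jX_k,\qquad A_j=\sum_{k:\ell(k)\ge j}X_k .$$
Thus $A_j$ slices are available to class $j$.

### B. Admission rule

The controller tests slices in uniformly random order and takes the first available one. It rejects a flow only if no slice is available. Each available slice therefore receives class $j$ at rate $\alpha_j=\lambda_jK/A_j$. As in the flow-level model of [1], the dynamics are those of correct decisions. Then $X$ is a finite irreducible Markov chain, and measurement costs are averaged over its stationary law.

### C. Capacity region

Under any policy, $Y/K$ lies in $\Lambda=\sum_s\omega_s\operatorname{conv}(\mathcal K_s)$, so vanishing blocking requires $\rho\in\Lambda$. We assume throughout that $\rho$ is in the interior of $\Lambda$.

By the standard theory of exponential families, there is then a unique vector $x^\star$ with pool totals $\omega_s$, with mean $\sum_kk\,x^\star_k=\rho$, and with
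$$x_k^\star\propto\prod_j(\alpha_j^\star/\nu_j)^{k_j}/k_j!$$
within each pool, for some $\alpha^\star>0$. It depends continuously on $\rho$.

## IV. Optimality of the any-available-slice criterion

**Notations.** Let $L=\log^2K$, $m_0=\max_k\sum_jk_j$ and $M=m_0+3$. The constants $c,C>0$ do not depend on $K$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $K$, uniformly over the stated initial conditions. A state is *regular* if $Y_j\le K\rho_j+O(\sqrt KL)$ for all $j$. The *congested* states are
$$\mathcal B_\eta=\{Y_i\le K(\rho_i-\eta)\text{ and }Y_q\ge\eta K\text{ for some }i\le q\}.$$

The next two propositions are proved in Appendices B–D.

**Proposition 1 [Congestion clears].** *Fix $\eta>0$. From a regular state, w.o.p. the chain leaves $\mathcal B_\eta$ by time $K^M$, and at that moment $\sum_jY_j$ has fallen by at most $o(K)$.*

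**Proposition 2 [Room persists].** *If initially $Y=K\rho+O(1)$ and $\min_kX_k\ge cK$, then w.o.p. $\min_kX_k\ge K^{0.95}$ up to time $K^M$.*

Appendix A deduces our main result and its corollary from them.

**Theorem 1.** *For nested constraints and $\rho$ in the interior of $\Lambda$, there is $c>0$ such that, in steady state and for all large $K$,*
$$\mathbb P\big[\min_kX_k<cK\big]\le e^{-cK}.$$
*In particular, every class is blocked with probability at most $e^{-cK}$. Moreover, $X/K\to x^\star$ in probability.*

**Corollary 1 [Measurement cost].** *The mean number of slices tested by a class-$j$ flow converges to $1/\sum_{\ell(k)\ge j}x_k^\star$. In the single-resource model with Poisson packet counts, a decision that is correct with probability $1-\delta$, for $\delta\le1/2$, takes at most $C\log(1/\delta)$ measurements on average.*

## V. Examples

**The least-loaded criterion loses capacity.** Take capacity $2$, $r=(1,2)$, $\nu=(1,1)$ and $\rho=(1,1/4)$. The load is 75% of capacity, so Theorem 1 applies to the uniform rule.

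Under the least-loaded criterion, let $b$ be the stationary probability that no slice is empty. Class 2 is blocked with probability $b$, and class 1 with probability at most $b$. Two class-1 flows are paired only when no slice is empty, so $2\,\mathbb EX_{(2,0)}\le Kb$. The number of occupied slices is $Y_1-X_{(2,0)}+Y_2\le K$. Taking expectations gives $\frac54(1-b)-\frac b2\le1$. Hence $b\ge1/7$ for every $K$.

**A jammed state.** This example is informal and is not used in the proofs. Take capacity $15$, $r=(3,5)$ and $\rho=(3,1.1)$, and start every slice in configuration $(3,1)$. The load is inside the capacity region, but class 2 is being blocked. Almost every departing flow is replaced by one of its own class before a second flow leaves the slice. Only $o(K)$ slices are therefore repacked per unit time. Proposition 1 handles the escape from such states.

## VI. Conclusions

In a large sliced network, the cheapest admission criterion of [1], implemented by a random scan, attains the whole interior of the capacity region. It needs no knowledge of arrival rates and no memory.

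The theorem has three limits. Its constants depend on the load. It does not model the effect of wrong admissions on later states. It does not cover non-nested constraints, such as general multi-resource packing, for which the conjecture of [2] remains open.

## Appendix A. Proof of Theorem 1 and Corollary 1

**Local stability.** Put $x=X/K$ and $y=Y/K$. Away from the boundary, the fluid equation moves mass up and down the edge $\{k,k+e_j\}$ at rates $J^+=\alpha_jx_k$ and $J^-=\nu_j(k_j+1)x_{k+e_j}$. It gives $\dot y_j=\nu_j(\rho_j-y_j)$. For $H(x)=\sum_kx_k\log(x_k/x_k^\star)$,
$$\dot H=-I(x)+\sum_j\nu_j(\rho_j-y_j)\log\frac{\alpha_j}{\alpha_j^\star},\qquad I=\sum_{\rm edges}(J^+-J^-)\log\frac{J^+}{J^-}.\tag{1}$$
At $x^\star$ we have $\alpha=\alpha^\star$. So $H+\|y-\rho\|_1$ is a strict Lyapunov function near $x^\star$.

On a fixed time interval, a density-dependent chain with Lipschitz rates deviates from its fluid path by a fixed amount with probability $e^{-\Omega(K)}$ [10]. Hence there are compact neighbourhoods $\mathcal N\subset\mathcal N'$ of $x^\star$, inside its basin and with positive coordinates, and constants $T,c_1>0$ with the following property. From $\mathcal N$, with probability at least $1-e^{-c_1K}$, the chain stays in $\mathcal N'$ until time $T$ and is then in $\mathcal N$.

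It suffices to show that from any state the chain hits $\mathcal N$ by time $K^{M+1}$ with probability at least $e^{-c_1K/2}$. Stays in $\mathcal N'$ of mean length at least $ce^{c_1K}$ then alternate with periods of mean length at most $2K^{M+1}e^{c_1K/2}$, which gives the exponential bound. Every limit of the stationary laws is invariant under the fluid equation and supported in $\mathcal N'$, so it is the point mass at $x^\star$.

**Small moves.** For small $\sigma>0$, any prescribed reconfiguration of at most $\sigma K+O(1)$ slices occurs in time $\sigma$, with no other transition, with probability at least $e^{-C\sigma\log(1/\sigma)K}$.

To see this, group the slices by initial and target configuration. Empty and refill each group one step at a time, using $N\le C\sigma K$ transitions in all. When $i$ slices still await the current step, it occurs at rate at least $ci$. There are boundedly many groups and steps, so the product of the rates is at least $c^NN!$. The total jump rate is at most $CK$, so the probability is at least $e^{-C\sigma K}(c\sigma)^N$.

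Choose $\sigma$ so that $n+1$ such moves have probability at least $e^{-c_1K/4}$. Then choose $\eta\ll\sigma$.

**Reaching $\mathcal N$.** After time $L$ the state is regular w.o.p., by comparison with infinite-server queues. Run the chain until it leaves $\mathcal B_\eta$. At that time there is $m\in\{0,\dots,n\}$ with $y_j>\rho_j-\eta$ for $j\le m$ and $y_j<\eta$ for $j>m$. So $\sum_jy_j$ is within $n\eta+o(1)$ of $\rho_1+\dots+\rho_m$.

If $m<n$, make a small move to $(1-\sigma)x+\sigma x^\star$, up to rounding. This preserves regularity and raises $\sum_jy_j$ by more than $3n\eta$. By Proposition 1, the next exit from $\mathcal B_\eta$ has a larger $m$.

After at most $n$ moves we have $m=n$. Now move to $(1-\sigma)x+\sigma x'$, where $x'$ is the product-form vector with mean $(\rho-(1-\sigma)y)/\sigma$. This mean is within $\eta/\sigma$ of $\rho$, so the new state satisfies the hypotheses of Proposition 2.

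While $\min_kX_k\ge K^{0.95}$ nothing is blocked, so w.o.p. $y=\rho+O(L/\sqrt K)$. By (1), the drift of $H$ is then $-I+O(K^{-0.4})$. Outside $\mathcal N$, some $|\log(J^+/J^-)|$ is bounded away from zero. Otherwise $x$ would be asymptotically of product form with mean $\rho$, and would converge to $x^\star$. Hence $I\ge cK^{-0.05}$ outside $\mathcal N$. Since $H$ is bounded, optional stopping shows that the chain hits $\mathcal N$ within time $K$ with probability tending to one. This proves Theorem 1.

**Cost.** Given $X$, a scan tests at most $(K+1)/(A_j+1)$ slices on average, with equality if $A_j\ge1$. Theorem 1 gives the stated limit.

Only finitely many loads occur, so available and unavailable loads are separated by a fixed gap. By Chernoff's bound, the $i$-th test can have error probability $\delta/(i(i+1))$ using $O(\log(i/\delta))$ measurements. The number of tests is at most $K$, and has a geometric tail outside an event of probability $e^{-cK}$. Corollary 1 follows. ∎

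## Appendix B. Proof of Propositions 1 and 2

### A. Basic estimates

Keep each rejected flow as a *ghost* for its exponential duration, and let $D_j$ count the ghosts of class $j$. Then $Z=Y+D$ is a vector of infinite-server queues. From a regular state, choose $D(0)$ so that $Z(0)=K\rho+O(\sqrt KL)$.

From now on, estimates hold w.o.p., simultaneously for all subintervals of $[0,K^M]$. We write $\tau$ for the length of an interval and $\Delta$ for an increment over it. The following facts come from the usual exponential supermartingales, started at the polynomially many jump times and multiples of $K^{-2}$.

- **(F1)** A count $N$ with compensator $\bar N$ satisfies $\bar N/2-L\le N\le2\bar N+L$. The same holds with predictable weights in $[0,1]$.
- **(F2)** The martingale part of a function $W$ of the state with bounded jumps changes by at most $CL(\sqrt{K\tau}+1)$. So if $W$ has drift at most $-F$, where $0<F\le K$, then $\Delta W\le CL^2K/F-F\tau/2$.
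- **(F3)** $Z=K\rho+O(\sqrt KL)$ and $|\Delta Z|\le CL(\sqrt{K\tau}+1)$.

Write $f\in\mathcal D(\mathcal R;E,J)$ if $\Delta f\le E-J\tau$ on every interval during which the state stays in $\mathcal R$. We call $E$ the *error* and $J$ the *rate*.

**Lemma 1 [Gluing].** *Let $f$ and $V\ge0$ have bounded jumps, let $\kappa,w>0$ be constants, and let $E=o(K^w)$. Suppose*
$$f\in\mathcal D(\mathcal R\cap\{V\le2K^w\};E,J),\qquad f+\kappa V\in\mathcal D(\mathcal R\cap\{V\ge K^w/2\};E,J).$$
*Then $f+\kappa V\in\mathcal D(\mathcal R;CK^w,J)$.*

*Proof.* Let $F$ be the maximum of finitely many paths $F_i$ with jumps at most $C$. Suppose each $F_i$ rises by at most $E$ on every interval where $F_i\ge F-E-3C$. We claim that $F$ rises by less than $E+2C$.

If not, take the first time $t>s$ at which some $F_i(t)\ge F(s)+E+2C$. Since its last crossing of $F(s)$, this $F_i$ has stayed within $E+3C$ of $F$. So $F_i(t)\le F(s)+C+E$, a contradiction.

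Apply the claim to $F_1=f+\kappa K^w+Jt$ and $F_2=f+\kappa V+Jt$, and note that $0\le F-F_2\le\kappa K^w$. ∎

### B. Profiles

We treat two *ambient sets* together: $\mathcal B_\eta$, and $\mathcal C=\{A_n\ge K^{0.9},\,D=0\}$.

The *coordinates* are the configurations and the classes, with values $v_k=X_k$ and $v_j=D_j$. A configuration *crosses* $i$ if removing one of its flows of some class $j<i$ leaves rank at least $i$. A set of coordinates is *closed* if, whenever it contains class $i$,

- it contains all larger classes, and
- it contains class $i-1$ if it contains a configuration crossing $i$.

Intersections of closed sets are closed.

A *profile* $\xi$ assigns exponents in $(0,1]$ to a set $R$ of *resolved* coordinates. Classes must receive exponents above $1/2$, and $\{\xi\ge s\}$ must be closed for each $s>1/2$. A *floor* is a number $u\in[0,\min\xi)$; for $R=\emptyset$ we take $u=1$. We extend $\xi$ by $u$ on unresolved configurations and by $\max(u,1/2)$ on unresolved classes. Define
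$$f_{\xi,u}=\sum_\iota\xi_\iota v_\iota,\qquad\beta_i=\max\{\xi_k:k\text{ crosses }i\},\qquad h=1+\max_{k\in R\cap\mathcal K}\ell(k),$$
with $\max\emptyset=0$. Let $R_1$ be the set of resolved coordinates of exponent one. A resolved class $i$ is a *pivot* if $i=n$ or $\beta_{i+1}<\xi_i$.

The *region* $\mathcal R(\xi,u,\varepsilon)$ consists of the states of the ambient set, with $Z$ as in (F3), such that

- (a) $v_\iota\le K^{\xi_\iota+\varepsilon}$ for every coordinate;
- (b) $X_k\ge K^{\xi_k-\varepsilon}$ for every resolved configuration;
- (c) $D_1+\dots+D_i\ge K^{\xi_i-\varepsilon}$ for every pivot $i$.

We ignore regions that are empty for small $\varepsilon$ and large $K$. For $\mathcal B_\eta$ and $R\ne\emptyset$, we may therefore assume that $R_1$ contains a smallest class $p$. We may also assume that every class $j<p$, and some class $q\ge p$, occurs in a configuration of $R_1$. Closedness gives $\beta_p<1$. Let $i_0$ be the first pivot with $i_0\ge p$, so that $\beta_i=1$ for $p<i\le i_0$. For $\mathcal C$ and $u\le1/2$ we may assume $h=n+1$.

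A *completion* is a candidate for the exponents of the rates $\alpha_j$. It is a vector $a_1\le\dots\le a_n\le1$ with
$$a_j=1-\max\{\xi_k:\ell(k)\ge j\}\quad(j<h),\qquad a_j\ge1-u\quad(j\ge h).$$
Put $g_k=\xi_k-a\cdot k$ and $o_i=1-a_i+a_{i-1}$, with $a_0=0$. Let $\Gamma(\xi,u,a)$ be the largest of $-m_0$ and the following numbers:

- **(G1)** $g_k+\min_{k'}a\cdot k'$, for each path in $\mathcal K$ from a resolved $k$ to some $l$ with $g_l<g_k$, where $k'$ ranges over the upper endpoints of its edges;
- **(G2)** $\xi_i$, for each pivot with $a_i<\xi_i$.

This will be the exponent of the rate at which $f_{\xi,u}$ decreases. It is lower semicontinuous in $(u,a)$. Let $\Gamma(\xi,u)$ be its minimum over completions. Lowering the floor, possibly after resolving more coordinates at the old floor, shrinks the set of completions and keeps all terms (G1) and (G2). So it cannot decrease $\Gamma(\xi,u)$.

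For $\mathcal B_\eta$, a floor $u\in(0,1/2]$ is *free* if $\Gamma(\xi,u)>1-u$. It is *stiff* if it is not free, $h<p$ and $\beta_p\le1-u$. The stiff floors form a closed subset of the positive floors. For $\mathcal C$, no floor is called free or stiff.

**Lemma 2.** *Take the ambient set $\mathcal B_\eta$, a floor $u\le1/2$ and a completion $a$.*

1. *If $\Gamma(\xi,u,a)\le\theta$ with $\theta\in[1/2,1)$, then $a_p=1$ and $\max(o_i,\theta)=\max(\beta_i,\theta)$ for $2\le i\le p$.*
2. *If $a_j>\xi_j$ for a class $j$, then $\Gamma(\xi,u,a)>\xi_j$.*
3. *Let $u$ be stiff and $\Gamma(\xi,u,a)\le\theta=1-u$. Then $a_j=\theta$ for $h\le j<p$, $a_j=1$ for $j\ge p$, and $\xi_j\le\theta$ for $j<p$. Also, $h$ is the largest $i<p$ with $\beta_i<1$. No departure from a configuration of $R_1$ makes room for two flows of class $p$.*

*Proof.* (1) Let $k$ cross $i$ through class $j$, with $\xi_k>\theta$. If $\xi_k+a_i-a_j>1$, the path $k,\ k-e_j,\ k-e_j+e_i$ contributes $\xi_k>\theta$ to (G1). Hence $\beta_i>\theta$ implies $\beta_i\le o_i$, for every $i$. By (G2), $a_{i_0}=1$. Since $\beta_i=1$ for $p<i\le i_0$, we get $a_p=1$.

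For $2\le i\le p$, some $k\in R_1$ contains a class $q\ge i$ with $a_q=a_i$. The configuration $l=k-e_q+e_{i-1}$ crosses $i$. If $\xi_l<o_i$, the path $k,\ k-e_q,\ l$ contributes $o_i$ to (G1). Hence $o_i>\theta$ implies $o_i\le\beta_i$.

(2) Here $j<p$. If the claim fails, apply (1) with $\theta=\xi_j$. For $j<i\le p$ we have $o_i\ge a_j>\theta$, so $\beta_i>\theta$. Closedness then gives $\xi_j>\theta$, a contradiction.

(3) Part (1) gives $a_{p-1}=o_p\le\theta$, which determines $a$. It then gives $\beta_i=1$ for $h<i<p$, and $\beta_h<1$. If $\xi_{p-1}>\theta$, then $p-1$ is a pivot and (G2) exceeds $\theta$. Class exponents are nondecreasing, so $\xi_j\le\theta$ for all $j<p$. Finally, if $k\in R_1$ and $k-e_j+e_p$ has rank at least $p$, the latter is unresolved and contributes $1$ to (G1). ∎

Suppose some profile with a given $R_1$ has a stiff floor. By Lemma 2, its value $h_1$ of $h$ depends only on $R_1$. For all profiles with this $R_1$, we add one more condition to the region:

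- (d) if $A_{h_1}\le K^{0.6}$, then $A_p\le K^\varepsilon$ and $1+A_{h_1}\le K^\varepsilon(1+A_{p-1})$.

The next two lemmas are proved in Appendices C and D.

**Lemma 3 [Lowest floor].** *Let $u=0$ with its unique completion $a$, or let $u$ be stiff with $a$ as in Lemma 2(3). For all small $\varepsilon$, with $C$ independent of $\varepsilon$,*
$$f_{\xi,u}-a\cdot Z\in\mathcal D\big(\mathcal R(\xi,u,\varepsilon);\,K^uL^2,\,K^{\Gamma(\xi,u,a)-C\varepsilon}\big).$$
*For the ambient set $\mathcal C$, the rate is replaced by zero.*

It is essential that the error in Lemma 3 does not depend on $\varepsilon$.

**Lemma 4 [Settling].** *Let $R=R_1$ be a set for which (d) is imposed, let $u\in(0.9,1)$, and let $\varepsilon$ be small. On any interval where (a)–(c) hold, (d) holds with $C\varepsilon$ in place of $\varepsilon$, except on one subinterval of length $K^{-0.3}$.*

### C. Induction over orders of magnitude

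Define the *offset* $b=0$ for $u>1/2$. For $u\le1/2$, let $b_j=a_j$ for $j<h$, and
$$b_j=1-\sum_{j<i\le p}\big(1-\max(\beta_i,1/2)\big)\qquad(j\ge h).$$

**Lemma 5.** *For every profile, every non-stiff floor $u>0$ and every $\Gamma'<\Gamma(\xi,u)$, there is $\varepsilon>0$ with*
$$f_{\xi,u}-b\cdot Z\in\mathcal D\big(\mathcal R(\xi,u,\varepsilon);K^{u-\varepsilon},K^{\Gamma'}\big).\tag{2}$$
*For the ambient set $\mathcal C$, the rate is replaced by zero.*

*Proof.* Decreasing $\varepsilon$ weakens (2). At a free floor, the offset can be replaced by any fixed vector. Indeed, we can take $\Gamma'>1-u$, and (F3) bounds any fixed multiple of $|\Delta Z|$ by $K^{\Gamma'}\tau/2+CL^2K^{1-\Gamma'}$. For $\mathcal C$, the offset at floors $u\le1/2$ is the unique completion, so the offset checks below are trivial.

We use induction on the number of unresolved coordinates. Let $O$ consist of the unresolved configurations, together with the unresolved classes if $u>1/2$. Call $S\subset O$ an *extension* if $u\le1/2$ or $R\cup S$ is closed. Let $\xi^S$ be the profile that also resolves $S$, with exponent $u$. Put
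$$V_m=\min\Big\{\sum_{\iota\in O\setminus S}v_\iota:\ S\text{ an extension},\ |S|\le m\Big\}.$$

*Step 1: for each $m$, (2) holds on the part of the region where $V_m\ge K^{u-\varepsilon}$.*

This is vacuous for $m=|O|$. Suppose it holds for $m$ with $\varepsilon_m$. Choose $w\in(u-\varepsilon_m,u)$ close to $u$, and then a much smaller $\varepsilon$.

Consider states with $V_{m-1}\ge K^{u-\varepsilon}$ and $V_m\le2K^w$. The minimizer $S$ for $V_m$ has size $m$. It is unique and cannot change in one jump, because the intersection of two such sets would make $V_{m-1}=O(K^w)$. Deleting a configuration from $S$ gives a smaller extension. So does deleting all classes up to a pivot of $\xi^S$ that lies in $S$. The bound on $V_{m-1}$ therefore gives (b) and (c) for $\xi^S$. So the state lies in the region of $(\xi^S,w)$, with arbitrarily small tolerance, and
$$f_{\xi,u}=f_{\xi^S,w}+(u-w)V_m .$$

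We check that the induction hypothesis applies to $(\xi^S,w)$ with the offset $b$ of $(\xi,u)$. This is clear if $u>1/2$, or if $w$ is free for $\xi^S$. The latter holds for $w$ near $u$ whenever $u$ is free for $\xi$.

In the remaining case $u$ is neither free nor stiff. So for $w$ near $u$, either $h\ge p$ or $\beta_p>1-w$. Thus $w$ is not stiff for $\xi^S$. Take a completion with $\Gamma(\xi^S,w,a)\le1-w$. Lemma 2(1) gives $a_p=1$. If $h<p$, it also gives $a_{p-1}=\beta_p<1$. Then for $h<i<p$,
$$o_i\ge(1-\beta_p)+(1-u)>1-w,$$
so $o_i=\beta_i$. Hence $a=b$, and the two offsets agree.

When $R=\emptyset$, the region of $\xi^S$ may carry the extra condition (d). Lemma 4 removes it at an additional error $O(K^{0.7})=o(K^w)$.

Lemma 1 with $V=V_m$ now proves the claim for $m-1$. If $R=\emptyset$, then $V_0\ge K$ and the proof is complete.

*Step 2: raising the floor.*

Let $u_0<u$ be the largest stiff floor below $u$, or $0$ if there is none. Step 1 with $m=0$ is available at every floor in $(u_0,u]$.

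Consider floors $u_1<u_2$ in $[u_0,u]$ with $1/2\notin(u_1,u_2)$. Then $f_{\xi,u_2}=f_{\xi,u_1}+(u_2-u_1)V_0$, with $V_0$ taken at $u_2$. Suppose that (2), or Lemma 3, holds at $u_1$ with $\varepsilon_1$, and that Step 1 holds at $u_2$ with $\varepsilon_2$, with the same offset and rate. Lemma 1 gives (2) at $u_2$ whenever some $w$ satisfies
$$\max(u_1,u_2-\varepsilon_2)<w<\min(u_2,u_1+\varepsilon_1).$$
If $u_1=1/2$, we first drop the offset, at cost $O(\sqrt KL)$.

So the assertion passes from each floor to all slightly larger ones. It also holds at a floor if it holds at all slightly smaller ones. Starting from Lemma 3, a supremum argument carries it from $u_0$ to $u$.

It remains to match the offset $a$ of Lemma 3 with $b$. They are equal unless $h<p$ and $\max(\beta_p,1/2)<1-u_0$. In that case the floors in some $(u_0,u']$ satisfy $\beta_p\le1-u'$ and are not stiff, so they are free. Run the argument up to $u'$ with offset $a$ and a rate exponent between $\max(\Gamma',1-u')$ and $\Gamma(\xi,u')$. Change the offset to $b$ at $u'$, and continue. ∎

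### D. Proof of the propositions

For Proposition 1, take $R=\emptyset$, so that $f=K+\sum_jD_j$. While the chain stays in $\mathcal B_\eta$, Lemma 5 gives
$$\Delta\sum_jD_j\le K^{1-\varepsilon}-K^{-m_0-1}\tau .$$
Since $0\le D_j\le CK$ and $Y=Z-D$, both assertions follow.

For Proposition 2, take $D(0)=0$ and the ambient set $\mathcal C$. Let $d=|\mathcal K|$, and let $V_m$ be the sum of the $d-m$ smallest $X_k$. Apply Lemma 5 to the profiles in which $R$ consists of $m$ configurations of exponent one. For these, $f=K-(1-u)V_m$. So for each $u_m\in(0.9,1)$ there is $u_{m-1}\in(u_m,1)$ such that $V_m$ cannot fall from $2K^{u_m}$ to $K^{u_m}$ while $V_{m-1}\ge K^{u_{m-1}}/2$.

Start from $u_{d-1}=0.96$ and define the other $u_m$ in this way. Since $V_0=K$, none of the inequalities $V_m\ge K^{u_m}$ can be the first to fail. While they hold, the chain stays in $\mathcal C$. ∎

## Appendix C. Proof of Lemma 3

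### A. Setting

Let $\theta=1-u$. All intervals considered lie in the region. We write $x\lesssim y$ for $x\le K^{C\varepsilon}y$, with $C$ independent of $\varepsilon$.

Put $\pi_k=K^{a\cdot k}$, and give the edge $\{k,k+e_j\}$ the *conductance* $\pi_{k+e_j}$. The *nominal rate* $q(k,l)$ of a step is its conductance divided by $\pi_k$. It equals $1$ for a departure and $K^{a_j}$ for an arrival of class $j$.

If $u=0$, all true rates per slice are within a factor $K^{C\varepsilon}$ of the nominal ones. If $u$ is stiff, the only exceptions are arrivals of the *critical* classes $h\le j<p$. By (d), their rates are within a factor $K^{C\varepsilon}$ of $K^\theta\psi$, where
$$\psi=K^u/(1+A_h),\qquad1\lesssim\psi\le K^u .$$

In the stiff case, a configuration is *fast* if its rank is at least $h$, and *top* if its rank is at least $p$. All others are *slow*. When $u=0$, all configurations are slow. Fast configurations are unresolved. For fast $k$, put $q_k=K^{a_{\ell(k)}}\in\{K^\theta,K\}$. A stay in $k$ lasts $\lesssim1/q_k$ and ends with an arrival with probability $1-o(1)$. So a run of consecutive fast configurations lasts $\lesssim K^{-\theta}$.

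Let $\tau_0=1/K$ if $u=0$. In the stiff case let $\tau_0=K^{u-\phi}$, where $\phi=\max(o_h,\theta)<1$ and $o_h=u+a_{h-1}$. In both cases
$$\tau_0\le K^{u-\theta},\qquad q(k,l)\le1/\tau_0\quad\text{for slow }k.\tag{3}$$
In the stiff case, also $\tau_0\ge K^{-\theta+c}$.

**Lemma 6.** *In the stiff case, $\int\psi\,dt\lesssim\tau+\tau_0$ on every interval.*

*Proof.* The process $W=A_h-A_p$ has jumps $\pm1$. It rises whenever a critical flow leaves a slow configuration that does not cross $p$. The fast configurations, those crossing $p$, and the critical ghosts all have counts $O(K^{\theta+\varepsilon})$. So $W$ rises at rate at least $K\sum_{h\le j<p}\lambda_j-CK^{\theta+\varepsilon}$. If $\phi>\theta$, then $\beta_h=\phi>\beta_p$ by Lemma 2, and a configuration crossing $h$ adds $cK^{\phi-\varepsilon}$ to this rate. The process falls at rate at most $K\sum_{h\le j<p}\lambda_j+CK^{a_{h-1}+\varepsilon}W$.

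Let $y_0=K^{u-3\varepsilon}$. Below $y_0$, a jump is therefore upward with probability at least $1/2-1/y_0$. If $\phi>\theta$, it is upward with probability at least $1/2+cK^{\phi-1-\varepsilon}$. By gambler's ruin, each visit to a value $y\le y_0/2$ has probability $\gtrsim K^{\phi-1}$ of being the last before $W$ reaches $y_0$. Each visit lasts $\lesssim1/K$. So the time spent at $y$ before reaching $y_0$ is $\lesssim K^{-\phi}=K^{-u}\tau_0$.

By (F2), a descent from $y_0$ to $y_0/2$ takes time $\gtrsim K^{2u-1}=\tau_0$ if $\phi=\theta$, and does not occur if $\phi>\theta$. The total time at $y$ is thus $\lesssim K^{-u}(\tau+\tau_0)$. Multiply by $K^u/(1+y)$ and sum over $y$. When $W>y_0/2$ we have $\psi\lesssim1$. ∎

### B. Counting passages

A *passage* is a motion of one slice from a slow configuration to its next slow configuration. For slow $k,l$, let $\chi_{kl}$ be the maximum, over paths from $k$ to $l$ with fast interior, of the smallest conductance on the path, or $0$ if there is no such path. This is symmetric, and $\chi_{kl}\le\pi_k/\tau_0$ by (3). For a set $S$ of slow configurations, let $\chi(S)=\max_{k\in S,\,l\notin S}\chi_{kl}$.

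A *cohort* is either the set of all slices, or an adapted set of slices whose slow configurations are unresolved and which join or leave only on completing a passage. Given an interval, let $T_k$ be the total time that members spend in $k$, and put $d_k=T_k/(\tau\pi_k)$. Let $n_{kl}$ count the passages from $k$ to $l$ within the interval that are started by members. Put $E=CK^uL$.

**Lemma 7.** *There is a constant $C_0$ such that, if $\tau\ge\tau_0$,*
$$n_{kl}\le K^{C_0\varepsilon}\chi_{kl}d_k\tau+E,\qquad\sum_{k\in S,\,l\notin S}n_{kl}\ge K^{-C_0\varepsilon}\chi(S)\,\tau\min_{k\in S}d_k-E.$$
*If $\tau\le\tau_0$, then $n_{kl}\le K^{C_0\varepsilon}\chi_{kl}K^{g_k}\tau_0+E$.*

*Proof.* For $u=0$ this is (F1). Let $u$ be stiff. Each stay in a slow $k$ either ends or is still in progress at the end of the interval. So the cohort makes $\lesssim T_k/\tau_0+K^{\xi_k}$ such stays. By Lemma 6, the integral $\Psi_k$ of $\psi$ over these stays satisfies
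$$\Psi_k\lesssim T_k+\tau_0K^{\xi_k}.\tag{4}$$

*Upper bound.* One-step passages are covered by (F1). A longer passage $k=k_0,\dots,k_m=l$ starts with a departure. Its nominal weight is
$$P=\prod_{0<i<m}q(k_i,k_{i+1})/q_{k_i}.$$
Call a critical arrival into a top configuration a *steal*, and let $z$ be the number of steals on the path.

We count traversals of successive initial segments of the path. A step other than a steal multiplies the count by $\lesssim q(k_i,k_{i+1})/q_{k_i}$, up to an additive error $\lesssim1$. For a critical arrival this ratio is one. For other steps the bound follows from (F1) and the length of a stay. A steal has nominal ratio $K^{-u}$, and we bound its factor by one, except for the first steal.

The first steal ends a run of top configurations. This run is entered by a departure, either from $k_0$ or from a fast configuration that is not top. In the first case, (4) bounds the integral of $\psi$ over the stays preceding the run. In the second case, this integral is $\lesssim K^{-\theta}(\text{number of stays}+1)$, because class $h$ ends those stays at rate at least $cK^\theta\psi$.

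A stay in a top configuration lasts $\lesssim1/K$, during which $\psi$ changes by a factor $\lesssim1$. By (F1) with weights $\psi/K^u$, each step $k'\to k''$ into or within the run therefore multiplies the integral of $\psi$ by $\lesssim q(k',k'')/K$, with additive error $\lesssim K^{u-1}$. The number of first steals is $\lesssim1$ plus $K^\theta$ times the final integral.

Altogether, the number of traversals is
$$\lesssim PT_k+1\quad(z=0),\qquad\lesssim PK^{u(z-1)}\big(T_k+\tau_0K^{\xi_k}\big)+1\quad(z\ge1).$$

Now $\pi_kP$ is the product of the conductances of the path divided by $\prod_{0<i<m}\pi_{k_i}q_{k_i}$. Fix an edge of smallest conductance. Pair each interior vertex with its edge on the side away from this one. Every resulting ratio is at most one. For a steal it is at most $K^{-\theta}\le K^{-u}$ before the fixed edge, and equals $K^{-u}$ after it. Hence
$$\pi_kPK^{u(z-1)^+}\le\chi_{kl}.$$

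If $k$ is unresolved, the term $\tau_0K^{\xi_k}$ contributes $\lesssim1$, because $PK^{u(z-1)}\le K^{-u}$. If $k$ is resolved and $\tau\ge\tau_0$, that term is $\lesssim T_k$. Finally, each departure from a fast configuration multiplies the count by $\lesssim K^{-\theta}$. So paths longer than a constant depending on $M$ are traversed $\lesssim1$ times in total. Summing over the remaining paths gives both upper bounds.

*Lower bound.* From any configuration $k'$, repeatedly add a flow of the largest class that fits, until reaching a slow configuration $\hat k'$. (For slow $k'$, set $\hat k'=k'$.) Each step of this *ascent* carries at least a constant fraction of the total exit rate, since $A_j$ is nonincreasing in $j$.

A path attaining $\chi(S)$ has an edge $(k',k'')$ with $k:=\hat k'\in S$ and $\hat k''\notin S$. Consider the route that descends from $k$ to $k'$ by reversing the ascent, steps to $k''$, and then ascends. Its nominal rate telescopes to the conductance of $(k',k'')$ divided by $\pi_k$. This is at least $\chi(S)/\pi_k$.

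Call a time *good* if $\psi\le K^{C_1\varepsilon}$ and at least $K^{-\theta+C_1\varepsilon}$ of the interval remains. For a large constant $C_1$, (4) shows that members spend good time at least $T_k/2-K^{-2\varepsilon}\tau_0K^{\xi_k}$ in $k$. After a good time, $\psi\lesssim1$ persists for a time $\gtrsim K^{-\theta}$, because $A_h$ jumps at rate $O(K)$. During that time all rates are within $K^{C\varepsilon}$ of nominal.

Give each fast configuration $l'$ on the descent a deadline $K^{-C_2\varepsilon}/q_{l'}$, with $C_2$ large. By (F1), out of $N$ stays at least $N/2-L$ last until the deadline. By (F1) again, the desired step $l'\to l''$ occurs before the deadline at least $K^{-C\varepsilon}Nq(l',l'')/q_{l'}-CL$ times. Each step of the ascent retains a constant fraction of the count, less $CL$. So the route is completed at least
$$K^{-C\varepsilon}\frac{\chi(S)}{\pi_k}\Big(\frac{T_k}2-K^{-2\varepsilon}\tau_0K^{\xi_k}\Big)-CL$$
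times. For resolved $k$, the subtracted term in parentheses is $o(T_k)$. For unresolved $k$ it contributes at most $K^u$, since the nominal rate of the route is at most $1/\tau_0$. ∎

### C. Net flow across a level set

Let $g^*$ be a non-minimal value of $g$ on the slow configurations, and let $g^*-\gamma$ be the next smaller value. Put $U=\{k\text{ slow}:g_k\ge g^*\}$. Let $N_U$ be the number of passages into $U$ minus the number out of $U$. Note that
$$\pi_kK^{g^*}\le K^u\qquad(k\in U\setminus R).\tag{5}$$

*Short intervals.* Let $\tau\le\tau_0$, $l\notin U$ and $k\in U$. Then $\chi_{lk}K^{g^*}\tau_0\le K^u$. For unresolved $k$ this follows from (3) and (5). For resolved $k$ it follows from (3) and (G1), since $\Gamma(\xi,u,a)\le\theta$. (When $u=0$, this last bound holds because the first edge of any path limits (G1) to $1$.) Lemma 7 now shows that
$$\text{at most }CE\text{ passages enter }U\text{ in an interval of length }\le\tau_0.\tag{6}$$

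*Marked slices.* Mark a slice when it makes a passage from outside $U$ into $U\setminus R$. Unmark it when a passage takes it out of $U\setminus R$. We claim that, starting without marks, at most $CE\log K$ slices are marked at the end of any interval.

Let $\tau\ge\tau_0$, take the marked cohort, and put $C_3=2C_0+2$. For small $\varepsilon$, the pigeonhole principle gives $\zeta\in[K^{g^*-\gamma+\varepsilon},K^{g^*}]$ such that no $d_k$ lies in $(\zeta,\zeta K^{C_3\varepsilon}]$. Let $S=\{k:d_k>\zeta\}$.

Apply Lemma 7 to all slices for passages starting outside $U$, and to the marked cohort otherwise. Marked entries into $S$ number at most $CK^{C_0\varepsilon}\chi(S)\zeta\tau+CE$. Marked exits number at least $K^{(C_3-C_0)\varepsilon}\chi(S)\zeta\tau-E$. Exits cannot exceed entries, so there are at most $CE$ entries.

The marked time in $S$ is therefore at most $CE\tau$. The marked time in the other slow configurations is at most $\zeta\tau\sum_{k\in U\setminus R}\pi_k\le CE\tau$, by (5). Marked slices thus start at most $CE\tau+L$ runs of fast configurations, whose total duration is also $O(E\tau)$. Hence at most $CE$ of the final marks stem from passages begun in the first half of the interval.

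Apply this to the final subintervals of lengths $\tau,\tau/2,\dots$, and use (6) once the length falls below $\tau_0$. This proves the claim.

*Long intervals.* Let $\tau\ge\tau_0$ and take the cohort of all slices. Choose $\zeta\in[K^{g^*-C\varepsilon},K^{g^*-2\varepsilon}]$ with no $d_k$ in $(\zeta,\zeta K^{C_3\varepsilon}]$. The set $S=\{k:d_k>\zeta\}$ satisfies $U\cap R\subset S\subset U$. With $\Phi=\chi(S)\zeta\tau$, the numbers of passages into and out of $S$ obey
$$n_{\rm in}\le CK^{C_0\varepsilon}\Phi+CE,\qquad n_{\rm out}\ge K^{(C_0+2)\varepsilon}\Phi-E .$$

A slice that contributes positively to $N_U$ has either entered $S$ or is still marked. Also, the fast configurations and those of $U\setminus S$ are unresolved. These two facts give
$$N_U\le n_{\rm in}+CE\log K,\qquad N_U\le n_{\rm in}-n_{\rm out}+CK^{u+\varepsilon}.$$
Average these bounds with weights $1-K^{-\varepsilon}$ and $K^{-\varepsilon}$ to obtain
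$$N_U\le CE\log K-K^{g^*-C\varepsilon}\chi(S)\tau.\tag{7}$$

Take a path in (G1) from $k$ to $l$, and set $g^*=g_k$. We can assume $l$ is slow by appending its ascent, which neither increases $g$ nor lowers the smallest conductance. The path leaves $S$, so $\chi(S)$ is at least that conductance. Thus (7) supplies the rate belonging to this term of (G1), up to $K^{-C\varepsilon}$. The same inequality holds for $\tau<\tau_0$ by (6), since the rate term is then at most $K^\theta\tau_0\le K^u$.

### D. Conclusion of the proof

Completed passages change $g\cdot X$ by a fixed positive combination of the $N_U$. We show that incomplete passages add at most $CK^u$.

They occur only in the stiff case, within time $\lesssim K^{-\theta}$ of an endpoint. In those two windows there are $o(K^u)$ departures from configurations outside $R_1$, and $o(K^u)$ arrivals of classes below $h$ into fast configurations. At the final time, at most $K^\varepsilon$ slices are in top configurations. Discard the slices involved in any of these.

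For the other slices, an arrival of class $j\ge h$ changes $g$ by at most $1-u-a_j\le0$. A class-$j$ departure from $R_1$ changes it by $u-1+a_j$, which is positive only if $j\ge p$, and then equals $u$. Such a slice has since left the top configurations by an arrival and remained fast, which lowers $g$ by at least $\theta\ge u$. So these slices contribute nothing positive.

Finally,
$$f_{\xi,u}-a\cdot Z=g\cdot X+\sum_j(\xi_j-a_j)D_j .$$
If $\xi_j>a_j$, then $j<h$; in the stiff case this is Lemma 2(3). So class $j$ is not blocked and $D_j$ only decreases. By (c) and (F1), these terms supply the rates (G2). If $\xi_j<a_j$, the term rises by at most $CK^{\xi_j+\varepsilon}\tau+CL$, which Lemma 2(2) lets us absorb. For the ambient set $\mathcal C$ we have $D=0$, and the proof is complete.

For $\mathcal B_\eta$, it remains to see that some term (G1) or (G2) is at least $-m_0$. If $a=0$, the pivot $i_0$ contributes $1$. If $a\ne0$, then
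$$a\cdot\rho<\sum_s\omega_s\max_{k\in\mathcal K_s}a\cdot k,$$
because $\rho$ is interior to $\Lambda$. Since $Y\le K\rho+o(K)$, some $k\in R_1$ fails to maximize $a\cdot k$ in its pool. A path from $k$ to a maximizer contributes at least $1-a\cdot k\ge-m_0$ to (G1). ∎

## Appendix D. Proof of Lemma 4

Write $h=h_1$ and $\kappa=K^{-2\varepsilon}$. Start at the first time when $A_h\le K^{0.6}$; before it, (d) is vacuous. Configurations of $R_1$ have rank below $h$ and do not cross $p$. All other configurations, and the $D_j$ with $j<p$, have counts $O(K^{u+\varepsilon})=o(\kappa K)$.

*The ratio bound.* For $h<i<p$, let $W=A_i-A_p$. Departures of classes $i,\dots,p-1$ raise $W$ at rate at least $K\sum_{i\le j<p}\lambda_j-o(\kappa K)$. Since $\beta_i=1$, departures of smaller classes add $cK^{1-\varepsilon}$. When $W\le\kappa A_{i-1}$, it falls at rate at most $K\sum_{i\le j<p}\lambda_j+C\kappa K$.

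So $\kappa A_{i-1}-W$ has drift at most $-cK^{1-\varepsilon}$ whenever it is positive. By (F2), it falls below $K^{2\varepsilon}$ within time $K^{-0.3}$ and stays there. Then $1+A_{i-1}\le2K^{4\varepsilon}(1+A_i)$. Multiplying over $i$ gives the second inequality in (d).

*The bound on $A_p$.* Let $Q$ be the total number of additional class-$p$ flows that the slices could hold. Then $A_p\le Q\le m_0A_p$. By nestedness, every admitted flow of class at least $p$ lowers $Q$ by at least one. By Lemma 2(3), a departure of such a class from $R_1$ raises $Q$ by exactly one. Other departures from $R_1$ leave it unchanged.

For $p\le l\le n$, let $W_l=Q-A_{l+1}$, with $A_{n+1}=0$. If $A_l>0$ and $A_{l+1}\le C\kappa A_l$, the drift of $W_l$ is at most
$$-\sum_{j=p}^l\nu_jD_j-cK^{1-\varepsilon}\mathbf 1_{\{l<i_0\}}+C\kappa K .$$
The middle term comes from a configuration of $R_1$ that crosses $l+1$. The last term covers departures from outside $R_1$, and arrivals of classes at most $l$ into slices of rank above $l$. By (c) for the pivot $i_0$, the drift is at most $-cK^{1-\varepsilon}$ for every $l$.

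Put $F_l=(1+\kappa^l)W_l$ and $F=\max_lF_l$, so that $Q\le F\le2Q$. Suppose $F_l\ge(1-\kappa^{n+1})F>0$. Comparison with $F_n$ gives $A_{l+1}\le2\kappa^lQ$. Comparison with $F_{l-1}$ gives $A_l\ge\kappa^{l-1}Q/2$ if $l>p$, and $A_p\ge Q/m_0$ always holds. So the drift bound applies to $F_l$.

While $F\ge K^{(2n+4)\varepsilon}$, the margin $\kappa^{n+1}F$ exceeds the error $CL^2K^\varepsilon$ in (F2). The claim in the proof of Lemma 1 then gives
$$\Delta F\le CL^2K^\varepsilon-cK^{1-\varepsilon}\tau .$$
Hence $A_p\le F\le2K^{(2n+4)\varepsilon}$ from time $K^{-0.3}$ onward. ∎

## References

[1] S. Lindståhl, A. Proutiere and A. Jonsson, "Admission control with minimal measurement cost: A best arm identification approach," arXiv:2204.06910, 2022.

[2] A. L. Stolyar, "Large-scale heterogeneous service systems with general packing constraints," *Advances in Applied Probability*, vol. 49, 2017. arXiv:1508.07512.

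[3] A. L. Stolyar and Y. Zhong, "Asymptotic optimality of a greedy randomized algorithm in a large-scale service system with general packing constraints," *Queueing Systems*, vol. 79, 2015.

[4] A. L. Stolyar and Y. Zhong, "A service system with packing constraints: Greedy randomized algorithm achieving sublinear in scale optimality gap," *Stochastic Systems*, vol. 11, 2021.

[5] Q. Xie, X. Dong, Y. Lu and R. Srikant, "Power of d choices for large-scale bin packing: A loss model," in *Proc. ACM SIGMETRICS*, 2015.

[6] D. Cuesta, M. Jonckheere, B. Prabhu and O. Brun, "Retrials in loss systems: Mean-field analysis, Erlang bounds, and power-of-d comparison," arXiv:2611.06267, 2026.

[7] G. Craciun, F. Nazarov and C. Pantea, "Persistence and permanence of mass-action and power-law dynamical systems," arXiv:1010.3050, 2010.

[8] G. Craciun, "Polynomial dynamical systems, reaction networks, and toric differential inclusions," arXiv:1901.02544, 2019.

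[9] OpenAI, "Boundedness and persistence of weakly reversible mass-action systems," preprint, github.com/openai/math, 2026.

[10] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probability Surveys*, vol. 5, 2008.
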